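# An Existence Theory for Scalar Multiple Integrals of Slow Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega L(x,u,Du)\,dx$ on a bounded Lipschitz domain in $\mathbb R^n$, over real-valued functions in $W^{1,1}$ which have prescribed Lipschitz boundary values and satisfy $|u|\le R$. The Lagrangian is bounded below, convex in the gradient, and Lipschitz in $(x,u)$ relative to its own size. We prove that a solution exists whenever the Hamiltonian has an open effective domain. This condition allows linear growth, and no differentiability, ellipticity or symmetry of $L$, nor any curvature condition on $\partial\Omega$, is needed. For $L=F(Du)-\lambda u$, with $\lambda\neq0$ and $F$ convex and tending to $+\infty$, the condition is also necessary for solvability with all domains and data. A bound on the Hamiltonian at intermediate momenta makes the constraint $|u|\le R$ inactive.

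## 1. - Introduction

We study the existence of solutions to the problem

$$(P_R)\qquad \text{minimize}\Big\{\Lambda(u):=\int_\Omega L(x,u(x),Du(x))\,dx\ :\ u\in W^{1,1},\ u=\varphi\text{ outside }\Omega,\ |u|\le R\Big\},$$

where $\Omega\subset\mathbb R^n$ is bounded and open, $u$ is real-valued, and $L(x,t,p)$ is convex in $p$. Tonelli's method solves $(P_R)$ when $L$ grows superlinearly in $p$. When the growth is only linear, the limit of a minimizing sequence is merely of bounded variation. It may jump, it may have a Cantor part, and it may lose the boundary values.

For $n=1$, Clarke and Loewen [10] showed that solutions can exist although the level sets of $\Lambda$ are not compact. They replaced coercivity by strict convexity at infinity and a condition on the growth of extremals. To keep the solution off the state constraint they used a bound on the Hamiltonian

$$H(x,t,\sigma):=\sup\{\sigma\cdot p-L(x,t,p):p\in\mathbb R^n\}$$

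for intermediate values of $\sigma$. Clarke [9], Cellina, Treu and Zagatti [8], and Cellina and Ferriero [6] later gave conditions that can be read from $L$ itself. The simplest is that the energy $p\cdot L_p-L$ tend to $+\infty$ with $|p|$, or equivalently that $\{\sigma:H(x,t,\sigma)<\infty\}$ be open.

For $n\ge2$ strict convexity at infinity is not enough, as Finn's examples for the area integral show [13]. The positive results known to us require further structure.

1) *Geometry of the domain or the data.* This covers the bounded slope condition [22], the results of Łasica and Rybka on convex domains [17], and the boundary attainment theorems of Meyer under mean convexity [19].

2) *Ellipticity.* This covers Serrin's regularly elliptic equations [21]. It also covers the interior $W^{1,1}$ regularity of bounded generalized minimizers for $\mu$-elliptic integrands with $\mu\le3$, due to Bildhauer [5] and to Beck and Schmidt [4]; see [3], [16] for recent developments. These interior results do not assert that the boundary values are attained.

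3) *Symmetry.* For integrands $\ell(|Du|)$, under some regularity assumptions on $\ell$, Cellina and Staicu [7] and Beck, Bulíček and Maringová [2] proved that divergence of the energy characterizes solvability for all smooth domains and data. Their work is the closest to ours.

We show that the one-dimensional condition suffices in every dimension, without any such structure.

THEOREM. *Let $L$ be bounded below and convex in $p$. Suppose that, for $z,z'$ in a compact box containing a neighbourhood of $\overline\Omega$ times $[-R,R]$,*

$$|L(z,p)-L(z',p)|\le\kappa\,|z-z'|\,(1+|L(z,p)|),$$

*and that $H(z,\cdot)$ has an open effective domain. Then $(P_R)$ has a solution for every Lipschitz $\varphi$ with $|\varphi|\le R$.*

The condition on $H$ is exact in the following sense. Let $F$ be convex with $F(p)\to+\infty$ as $|p|\to\infty$, and let $\lambda\ne0$. Then the problems with Lagrangian $F(p)-\lambda t$ are all solvable if and only if the conjugate of $F$ has an open domain (Theorem 3.2).

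The theorem has limits. It concerns real-valued $u$, and it gives solutions in $W^{1,1}$, not the Lipschitz solutions of [2] or [10]. It uses Lipschitz dependence on $u$, which some one-dimensional theorems avoid. It includes $\mu$-elliptic integrands for $\mu\le2$, but not the interior results for $2<\mu\le 3$.

The method is as follows. In one variable, one reparametrizes an arc so as to slow down its fast parts, and the gain is measured by the energy [11], [6]. In several variables, a deformation which stretches the ascending parts of a graph compresses the descending ones, and the two effects may cancel. We therefore sweep the subgraph along a steep descending direction, as in F. Riesz's rising sun lemma. The whole boundary of the swept set can be stretched at once. The swept set is not a minimizer, but under this deformation it is minimal up to an error proportional to the size of the deformation. A vertical piece of its boundary transverse to the sweeping direction would give a gain of larger order. Comparison with translates goes back to Haar and Radó, and the use of subgraphs for integrals of linear growth is classical [12], [14].

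Section 2 contains preliminaries. The main results are stated in §3, and existence is proved in §§4 and 5. In §6 we obtain interior solutions, in the small and in the large. Necessity is proved in §7.

## 2. - Technical background

We write $\vee$ and $\wedge$ for maximum and minimum. Our reference for convex analysis is [20].

### 2.1 *The energy growth condition*

Let $\ell:\mathbb R^n\to\mathbb R$ be convex, with conjugate $h$. The relations $\sigma\in\partial\ell(p)$, $p\in\partial h(\sigma)$ and $h(\sigma)=\sigma\cdot p-\ell(p)$ are equivalent.

PROPOSITION 2.1. *The following are equivalent:*

(a) *$\operatorname{dom}h$ is open;*

(b) *$\inf\{\sigma\cdot p-\ell(p):\sigma\in\partial\ell(p)\}\to+\infty$ as $|p|\to\infty$;*

(c) *there is no unit vector $e$ for which $k\mapsto\ell(ke)$ has an asymptote as $k\to+\infty$.*

PROOF. Since $\ell$ is finite, each set $\{h\le C\}$ is compact. Under (a) it lies in the interior of $\operatorname{dom}h$, so $\partial h$ is bounded on it. This gives (b).

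Suppose that $\ell(ke)-mk$ has a finite limit $\beta$. Being convex, this function of $k$ is nonincreasing. For $k>0$ and $\sigma\in\partial\ell(ke)$ we then have $\sigma\cdot e\le m$ and $k\sigma\cdot e-\ell(ke)\le-\beta$. Thus (b) implies (c).

Finally, suppose that $\sigma_0\in\operatorname{dom}h$ is not an interior point. Choose a unit vector $e$ with $\sigma\cdot e\le m:=\sigma_0\cdot e$ on $\operatorname{dom}h$. For $k\ge0$,

$$-h(\sigma_0)\le\ell(ke)-mk\le\ell(0).$$

A bounded convex function on a half-line has a limit, so (c) fails. ∎

DEFINITION 2.2. The function $\ell$ satisfies the *energy growth condition* if (a)-(c) hold.

This condition comes from [8], [6]. By (a), it implies strict convexity at infinity in the sense of [10, Def. 2.1].

### 2.2 *The homogeneous integrand*

We write vectors of $\mathbb R^{n+1}$ in the form $N=(q,-\eta)$, and associate with $\ell$ the function

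$$\Phi(N):=\sup\{\sigma\cdot q-E\eta\ :\ E\ge h(\sigma)\}.\tag{2.1}$$

It is convex, positively homogeneous and lower semicontinuous. It equals $\eta\,\ell(q/\eta)$ for $\eta>0$, the limit of this expression for $\eta=0$, and $+\infty$ for $\eta<0$.

LEMMA 2.3. *Let $\ell$ satisfy the energy growth condition. Let $N_0=(q_0,0)\neq0$ with $\Phi(N_0)<\infty$, and let $N_1=(q_1,-\eta_1)$ with $\eta_1>0$. Then*

$$\lim_{\theta\downarrow0}\frac{(1-\theta)\Phi(N_0)+\theta\Phi(N_1)-\Phi((1-\theta)N_0+\theta N_1)}{\theta}=+\infty .$$

PROOF. Put $p_\theta=((1-\theta)q_0+\theta q_1)/(\theta\eta_1)$ and choose $\sigma_\theta\in\partial\ell(p_\theta)$. Since $|p_\theta|\to\infty$, we have $E_\theta:=h(\sigma_\theta)\to+\infty$. By (2.1),

$$\begin{aligned}\Phi((1-\theta)N_0+\theta N_1)&=(1-\theta)\,\sigma_\theta\cdot q_0+\theta\,(\sigma_\theta\cdot q_1-E_\theta\eta_1)\\&\le(1-\theta)\Phi(N_0)+\theta\,\Phi\big((q_1,-\eta_1/2)\big)-\theta E_\theta\eta_1/2 .\end{aligned}$$

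The conclusion follows. ∎

### 2.3 *Subgraphs*

Let $T$ be a flat $n$-dimensional torus and $X=T\times\mathbb R$, with points $z=(x,t)$. If $B\subset X$ has finite perimeter, then $D1_B=\nu_B\,\mathcal H^n|_{\partial^*B}$, where $\partial^*B$ is the reduced boundary and $\nu_B=(q,-\eta)$ is the inner unit normal. The subgraph of $v:T\to\mathbb R$ is $S(v)=\{(x,t):t<v(x)\}$.

We use three standard facts. In each, $g(z,N)$ is a Borel function with values in $[0,+\infty]$, positively homogeneous in $N$.

**(F1)** [15, §4.1.5]. A bounded function $v$ is in $BV(T)$ if and only if $S(v)$ has finite perimeter. In that case, for Borel sets $G\subset T$,

$$Dv(G)=\int_{\partial^*S(v)\cap(G\times\mathbb R)}q\,d\mathcal H^n,\qquad |G|=\int_{\partial^*S(v)\cap(G\times\mathbb R)}\eta\,d\mathcal H^n .$$

If $v\in W^{1,1}(T)$, then $\int_{\partial^*S(v)}g(z,\nu)\,d\mathcal H^n=\int_Tg\big((x,v),(Dv,-1)\big)\,dx$.

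**(F2)** (Reshetnyak [1, Thm. 2.38]). Suppose $g$ is lower semicontinuous and convex in $N$. Then $\int_{\partial^*B}g(z,\nu_B)\,d\mathcal H^n$ is lower semicontinuous along sequences of sets of bounded perimeter which converge in measure. The same holds for the integral over any fixed open set.

**(F3)** [18, Prop. 17.1]. If $\Theta$ is an orientation-preserving diffeomorphism of $X$, then

$$\int_{\partial^*\Theta(B)}g(z,\nu_{\Theta(B)})\,d\mathcal H^n=\int_{\partial^*B}g\big(\Theta(z),(\operatorname{cof}D\Theta)\,\nu_B\big)\,d\mathcal H^n .$$

## 3. - The main result

Let $\Omega\subset\mathbb R^n$, $n\geq1$, be a bounded open set whose closure lies in the interior of a closed cube $Q$. Fix $R>0$ and put $Z=Q\times[-R,R]$. Our hypotheses on $L:Z\times\mathbb R^n\to\mathbb R$ are:

(H1) $L$ is bounded below, and $L(z,\cdot)$ is convex for each $z\in Z$;

(H2) for some $\kappa$, one has $|L(z,p)-L(z',p)|\le\kappa|z-z'|(1+|L(z,p)|)$ for all $z,z'\in Z$ and $p\in\mathbb R^n$;

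(H3) $L(z,\cdot)$ satisfies the energy growth condition for each $z\in Z$.

The datum $\varphi$ belongs to $W^{1,1}(Q)\cap C(Q)$ and satisfies $|\varphi|\le R$. A function $u\in W^{1,1}(Q)$ is *admissible* for $(P_R)$ if $|u|\le R$ a.e. and $u=\varphi$ a.e. on $Q\setminus\Omega$. When $\Omega$ has a Lipschitz boundary, the last requirement is the usual condition $u-\varphi\in W_0^{1,1}(\Omega)$.

### 3.1 *Statement*

THEOREM 3.1. *Assume* (H1)-(H3), *and suppose that $\Lambda$ is finite at some admissible function. Then $(P_R)$ has a solution. Moreover, every minimizing sequence has a subsequence converging weakly in $W^{1,1}(Q)$ to a solution.*

The finiteness assumption is automatic if $\varphi$ is Lipschitz, or if $L$ has at most linear growth in $p$.

THEOREM 3.2. *Let $F:\mathbb R^n\to\mathbb R$ be convex, with $F(p)\to+\infty$ as $|p|\to\infty$, and let $\lambda\neq0$. The following are equivalent:*

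(i) *$F$ satisfies the energy growth condition;*

(ii) *$(P_R)$ has a solution for all $\Omega$ and $R$, all Lipschitz $\varphi$ with $|\varphi|\le R$, and all $L=a(z)F(p)+b(z)$ with $a>0$ and $b$ Lipschitz on $Z$;*

(iii) *for $L=F(p)-\lambda t$, every bounded convex $\Omega$ and every Lipschitz $\varphi$, problem $(P_R)$ has a solution for all sufficiently large $R$.*

Theorem 3.1 shows that (i) implies (ii), and (iii) is a special case of (ii). The remaining implication is proved in §7.

### 3.2 *Examples*

EXAMPLE 1. Let $\|\cdot\|$ be any norm, and let $M(z)$ be a Lipschitz field of invertible matrices on $Z$. Let $g(r)=r-\log(1+r)$, or $g(r)=r-\log\log(3+r)$. For Lipschitz $b$, the Lagrangian

$$L(z,p)=g(\|M(z)p\|)+b(z)$$

satisfies (H1)-(H3), by Proposition 2.1(c). It has linear growth. For $n\geq2$ and a polyhedral norm it is neither differentiable nor strictly convex.

If $u$ is a solution with $\|u\|_\infty<R$, then no level set of $\Lambda$ above the minimum is weakly compact in $W^{1,1}$. To see this, add to $u$ a small fixed multiple of the mollifications of the characteristic function of a ball.

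EXAMPLE 2. No upper growth condition is imposed. The function $|p_1|-\log(1+|p_1|)+\exp(p_2^2)$ satisfies (H1)-(H3), since its conjugate has domain $(-1,1)\times\mathbb R$.

EXAMPLE 3. Hypothesis (H2) cannot be weakened to a Hölder condition. The following is a variant of an example in [14]. Take $n=1$, $\Omega=(-1,1)$, $0<\gamma<1$, $\varphi(\pm1)=\pm m$, $R>m>0$, and

$$L(x,t,p)=(1+|x|^\gamma)\big(|p|-\log(1+|p|)\big).$$

By truncation, a solution satisfies $|u|\le m$, and hence the Euler equation $(1+|x|^\gamma)u'/(1+|u'|)=c$. Letting $x\to0$ gives $|c|\le1$, so $|u'|\le|x|^{-\gamma}$. There is therefore no solution when $m>1/(1-\gamma)$.

## 4. - Comparison for the limit of a minimizing sequence

Throughout §§4 and 5 the hypotheses of Theorem 3.1 are in force. We begin with some normalizations.

Fix $z_0\in Z$. By (H1), $0\in\operatorname{dom}H(z_0,\cdot)$, and so by (H3), $H(z_0,\cdot)$ is bounded near $0$. Thus $L(z_0,\cdot)$ grows at least linearly. By (H1) and (H2) there are then constants $\alpha>0$ and $H_0$ such that

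$$L(z,p)\ge\alpha|p|-H_0\quad\text{on }Z\times\mathbb R^n.\tag{4.1}$$

Let $T$ be the torus made of $2^n$ reflected copies of $Q$, and let $\pi:T\to Q$ be the folding map. We regard $\Omega$ as a subset of the original copy. Extend $\varphi$ as $\varphi\circ\pi$, and extend admissible functions by this same function outside $\Omega$. Extend $L$ to $X\times\mathbb R^n$ as $L(\pi(x),(t\wedge R)\vee(-R),p)$.

Let $\Phi(z,\cdot)$ be the function (2.1) associated with $L(z,\cdot)$. After adding a constant to $L$ and enlarging $\kappa$, we have, for some $c_0>0$,

$$\Phi(z,N)\ge c_0|N|,\qquad\Phi(z',N)\le \exp(\kappa|z-z'|)\,\Phi(z,N).\tag{4.2}$$

In particular $\Phi$ is jointly lower semicontinuous. Define

$$\mathcal E(B):=\int_{\partial^*B}\Phi(z,\nu_B)\,d\mathcal H^n,$$

with $\mathcal E(B)=+\infty$ if $B$ does not have finite perimeter. By (4.2) and (F2), $\mathcal E$ is lower semicontinuous under convergence in measure. By (F1), $\mathcal E(S(v))=\int_TL(x,v,Dv)\,dx$ for bounded $v\in W^{1,1}(T)$.

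Let $\{u_j\}$ be a minimizing sequence. By (4.1) it is bounded in $W^{1,1}(T)$. After passing to a subsequence, it converges in $L^1$ to some $u\in BV(T)$ with $|u|\le R$ and $u=\varphi$ outside $\Omega$. Put $A=S(u)$. Our task is to show that $u\in W^{1,1}$.

Fix a smooth function $P>\varphi$ on $T$. Let $\mathcal B$ be the family of measurable sets $B$ such that, up to null sets, $S(P)\subset B\subset\{t<M\}$ for some $M$.

LEMMA 4.1. *If $B\in\mathcal B$ and $\mathcal E(B)<\infty$, there are smooth functions $\psi_i>\varphi$ such that $S(\psi_i)\to B$ in measure and $\limsup_i\mathcal E(S(\psi_i))\le\mathcal E(B)$.*

PROOF. We use the usual combination of mollification and choice of a level set. Take $M$ with $\{t<-M\}\subset B\subset\{t<M\}$, and put $X_M=T\times(-M-1,M+1)$. Since $\mathcal E(B)<\infty$, we have $\eta\ge0$ a.e. on $\partial^*B$, that is, $D_t1_B\le0$. For $0<\varepsilon<1$ let $\rho_\varepsilon$ be a mollifier on $\mathbb R^{n+1}$ of radius $\varepsilon$, and set

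$$w_\varepsilon=\rho_\varepsilon*1_B-\varepsilon t .$$

Then $\partial_tw_\varepsilon<0$, $w_\varepsilon(x,-M-1)>1$ and $w_\varepsilon(x,M+1)<0$. For each $c\in(0,1)$, the set $\{w_\varepsilon>c\}$ is therefore the subgraph of a smooth function $\psi_{\varepsilon,c}$ whose graph lies in $X_M$.

Make the change of variable $c=w_\varepsilon(x,t)$, and use the sublinearity of $\Phi(z,\cdot)$ together with (4.2). This gives

$$\int_0^1\mathcal E(S(\psi_{\varepsilon,c}))\,dc\le\int_{X_M}\Phi(z,Dw_\varepsilon)\,dz\le \exp(\kappa\varepsilon)\,\mathcal E(B)+\varepsilon\int_{X_M}L(z,0)\,dz .$$

By Fatou's lemma there are $c\in(0,1)$ and $\varepsilon_i\to0$ such that $\psi_i=\psi_{\varepsilon_i,c}$ satisfies the required energy bound.

Since $w_\varepsilon\to1_B$ in $L^1(X_M)$, we have $S(\psi_i)\to B$ in measure. Finally, for small $\varepsilon$ the $\varepsilon$-neighbourhood of the graph of $\varphi$ lies in $S(P)$. Hence $w_\varepsilon(x,\varphi(x))=1-\varepsilon\varphi(x)>c$, and $\psi_i>\varphi$ for large $i$. ∎

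PROPOSITION 4.2. *For every $B\in\mathcal B$ one has $\mathcal E(A\cup B)\le\mathcal E(B)$.*

PROOF. Let $\psi>\varphi$ be smooth. Then $u_j\wedge\psi$ is admissible, and

$$\Lambda(u_j\vee\psi)+\Lambda(u_j\wedge\psi)=\Lambda(u_j)+\Lambda(\psi).$$

Hence $\limsup_j\Lambda(u_j\vee\psi)\le\Lambda(\psi)$. Outside $\Omega$ we have $u_j\vee\psi=\psi$, so lower semicontinuity gives $\mathcal E(A\cup S(\psi))\le\mathcal E(S(\psi))$. If $\mathcal E(B)<\infty$, apply this to the functions of Lemma 4.1 and use lower semicontinuity again. ∎

We now sweep the set $A$. Fix a unit vector $e$ parallel to an edge of $Q$ and a number $k>\max|DP|$. Put

$$d=(e,-k),\qquad A^r=\bigcup\{A+sd\ :\ s\in\mathbb Q,\ 0\le s\le r\}\quad(0\le r\le\infty).$$

The choice of $k$ ensures that $S(P)+sd\subset S(P)$ for $s\ge0$.

PROPOSITION 4.3. *Let $K=\kappa|d|$. For $B\in\mathcal B$ and $0\le r<\infty$,*

$$\mathcal E(A^r\cup B)\le \exp(2Kr)\,\mathcal E(B).$$

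PROOF. Write $\mathcal E_s(B)=\mathcal E(B-sd)$. By (4.2), $\mathcal E_{s'}\le \exp(K|s-s'|)\,\mathcal E_s$. If $B\in\mathcal B$ and $s\ge0$, then $B-sd\in\mathcal B$, so Proposition 4.2 gives

$$\mathcal E_s\big((A+sd)\cup B\big)\le\mathcal E_s(B).$$

Take rationals $0=s_0<s_1<\dots<s_m\le r$, and set $B_i=B\cup\bigcup_{l\le i}(A+s_ld)\in\mathcal B$. Then

$$\mathcal E_{s_i}(B_i)\le\mathcal E_{s_i}(B_{i-1})\le \exp\big(K(s_i-s_{i-1})\big)\,\mathcal E_{s_{i-1}}(B_{i-1}).$$

Since $\mathcal E_0(B_0)\le\mathcal E(B)$, it follows that

$$\mathcal E(B_m)\le \exp(Kr)\,\mathcal E_{s_m}(B_m)\le \exp(2Kr)\,\mathcal E(B).$$

This bound is independent of the number of translates. Exhaust the rationals in $[0,r]$ and use lower semicontinuity. ∎

## 5. - Absolute continuity of the limit

We keep $P$, $e$ and $k$ as in §4. The set $\Sigma:=S(P)\cup A^\infty$ is the subgraph of

$$W(x):=\sup\{(u\vee P)(x-se)-ks\ :\ s\in\mathbb Q,\ s\ge0\}.\tag{5.1}$$

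PROPOSITION 5.1. *The function $W$ belongs to $BV(T)$, and its derivative $D_eW$ is absolutely continuous with respect to Lebesgue measure.*

PROOF.

Step 1. *The swept set*

For $z=(x,t)$ let $\tau(z)$ be the unique real number such that $z+\tau(z)d$ lies on the graph of $P$; that is,

$$t-k\tau=P(x+\tau e).$$

The function $\tau$ is smooth on $X$, and

$$\tau(z+sd)=\tau(z)-s,\qquad S(P)=\{\tau<0\}.$$

Differentiating the defining relation gives

$$N(z):=-D\tau(z)=\frac{(DP,-1)}{k+DP\cdot e},\qquad N\cdot d=1,$$

where $DP$ is evaluated at $x+\tau(z)e$. The last component of $N$ is negative, and $\Phi(z,N(z))$ is bounded.

Choose a rational $r_0>0$ such that $\tau<r_0$ on $\Sigma$. Then $A+sd\subset S(P)$ for $s\ge r_0$, so $\Sigma=A^{r_0}\cup S(P)$. By Proposition 4.3, $\mathcal E(\Sigma)<\infty$. In particular $W\in BV(T)$.

We have $\Sigma+sd\subset\Sigma$ for rational $s\ge0$. Hence $d\cdot D1_\Sigma\ge0$, which means that $\nu:=\nu_\Sigma$ satisfies

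$$\nu\cdot d\ge0\qquad\mathcal H^n\text{-a.e. on }\partial^*\Sigma.\tag{5.2}$$

It also follows that, in the covering space $\mathbb R^{n+1}$, almost every line parallel to $d$ meets $\Sigma$ in a half-line $\{\tau<\tau_*\}$, up to a null set. Here $\tau_*\in[0,r_0]$ depends on the line.

Step 2. *The deformation*

For rational $\theta\in(0,1)$ define

$$\Theta(z)=z+\theta\,\tau(z)\,d .$$

This map preserves the lines parallel to $d$, and $\tau\circ\Theta=(1-\theta)\tau$. It is a diffeomorphism of $X$, with $D\Theta=I-\theta\,d\otimes N$ and $\det D\Theta=1-\theta$. Consequently

$$(\operatorname{cof}D\Theta)\,\nu=(1-\theta)\nu+\theta(\nu\cdot d)N=:\nu_\theta.\tag{5.3}$$

On a line as in Step 1, the set $\Theta(\Sigma)$ is $\{\tau<(1-\theta)\tau_*\}$. Put $r=\theta r_0$. Up to null sets,

$$S(P)\cup(\Sigma+rd)\subset\Theta(\Sigma)\subset\Sigma .$$

Thus $\Theta(\Sigma)\in\mathcal B$. Since $A^\infty=A^r\cup(A^\infty+rd)$, we also obtain

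$$\Sigma=A^r\cup\Theta(\Sigma).$$

In other words, translates of $A$ by distances of order $\theta$ suffice to restore what the deformation has removed. Apply Proposition 4.3, and then (F3), (5.3) and (4.2), noting that $0\le\tau\le r_0$ on $\partial^*\Sigma$:

$$\mathcal E(\Sigma)\le \exp(2Kr_0\theta)\,\mathcal E(\Theta(\Sigma))\le \exp(3Kr_0\theta)\int_{\partial^*\Sigma}\Phi(z,\nu_\theta)\,d\mathcal H^n.\tag{5.4}$$

Step 3. *The vertical part of the boundary*

At almost every point of $\partial^*\Sigma$ the value $\Phi(z,\nu)$ is finite, and we define

$$G_\theta=\frac{(1-\theta)\Phi(z,\nu)+\theta(\nu\cdot d)\Phi(z,N)-\Phi(z,\nu_\theta)}{\theta}.$$

By (5.2) and convexity, $G_\theta\ge0$. By (5.4), $\int\Phi(z,\nu_\theta)\,d\mathcal H^n\ge(1-3Kr_0\theta)\,\mathcal E(\Sigma)$. Therefore

$$\int_{\partial^*\Sigma}G_\theta\,d\mathcal H^n\le3Kr_0\,\mathcal E(\Sigma)+\int_{\partial^*\Sigma}(\nu\cdot d)\,\Phi(z,N)\,d\mathcal H^n .$$

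The right side is finite and independent of $\theta$.

Write $\nu=(q,-\eta)$. Where $\eta=0$ we have $\nu\cdot d=q\cdot e$. If this number is positive, Lemma 2.3, with $N_0=\nu$ and $N_1=(\nu\cdot d)N$, shows that $G_\theta\to+\infty$. By Fatou's lemma and (5.2),

$$q\cdot e=0\qquad\mathcal H^n\text{-a.e. on }\partial^*\Sigma\cap\{\eta=0\}.$$

Now let $G\subset T$ be a Borel set of measure zero. By (F1), and because $\eta\ge0$, we have $\eta=0$ a.e. on the part of $\partial^*\Sigma$ over $G$. Hence $q\cdot e=0$ a.e. there, and (F1) gives $D_eW(G)=0$. ∎

We next pass from the envelopes $W$ back to $u$.

PROPOSITION 5.2. *The function $u$ belongs to $W^{1,1}(T)$.*

PROOF. Apply Proposition 5.1 for all integers $k>\max|DP|$. On almost every line parallel to $e$, the function $u\vee P$ has a bounded left-continuous representative $f$ of locally bounded variation. By left continuity, the function (5.1) agrees a.e. on such a line with

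$$W_k(y)=\sup_{s\ge0}\,[f(y-s)-ks],$$

and $W_k\to f$ pointwise as $k\to\infty$.

On almost every such line, each $W_k$ agrees a.e. with a locally absolutely continuous function. Since $W_k(y)+ky$ is monotone, $W_k$ is itself locally absolutely continuous.

Near a continuity point of $f$ at which $W_k>f$, the function $W_k$ is affine with slope $-k$. On the set $\{W_k=f\}$ we have $W_k'=f'$ a.e., where $f'$ is the pointwise derivative. Hence $W_k'\le|f'|$ a.e. Integrating and letting $k\to\infty$, we find

$$f(y_2)-f(y_1)\le\int_{y_1}^{y_2}|f'|\,dy\qquad(y_1<y_2).$$

The same argument with $-e$ in place of $e$ bounds $f(y_1)-f(y_2)$ by the same integral, when $y_1$ and $y_2$ are continuity points. Thus $f$ is locally absolutely continuous. This holds in each coordinate direction, and $u\vee P\in BV(T)$. Hence $u\vee P\in W^{1,1}(T)$.

Since $\varphi$ is continuous, mollifying it and adding small constants gives smooth functions $P_i>\varphi$ with $P_i\to\varphi$ in $W^{1,1}(T)$. If $\nabla u$ denotes the approximate gradient of $u$, then

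$$|D(u\vee P_i)|\le|\nabla u|+|DP_i|\quad\text{a.e.}$$

These gradients are equi-integrable, so $u\vee\varphi\in W^{1,1}(T)$.

The hypotheses are preserved when $L(x,t,p)$, $\varphi$, $u_j$ are replaced by $L(x,-t,-p)$, $-\varphi$, $-u_j$. Therefore $u\wedge\varphi\in W^{1,1}(T)$ too. It remains to write $u=u\vee\varphi+u\wedge\varphi-\varphi$. ∎

PROOF OF THEOREM 3.1. By Proposition 5.2, $u$ is admissible. By (F1), and (F2) on $\Omega\times\mathbb R$, we have $\Lambda(u)\le\lim\Lambda(u_j)$. Thus $u$ solves $(P_R)$.

For weak convergence we must show that $\{Du_j\}$ is equi-integrable on $\Omega$, along a subsequence. Let $V_j$ be the image of the measure $\sqrt{1+|Du_j|^2}\,dx$ on $\Omega$ under the map

$$x\mapsto\Big((x,u_j),\ \frac{(Du_j,-1)}{\sqrt{1+|Du_j|^2}}\Big).$$

These measures have bounded mass on the compact set $\overline\Omega\times[-R,R]\times\{|N|=1,\ \eta\ge0\}$. We may assume that they converge weakly to a measure $V$. Disintegrate $V=\mu\otimes V_z$, with $V_z$ probability measures, and put $b(z)=\int N\,dV_z$. Then $b\mu=D1_A$ on $\Omega\times\mathbb R$. By lower semicontinuity and Jensen's inequality,

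$$\Lambda(u)=\lim\Lambda(u_j)\ge\int\Phi\,dV\ge\int_{\Omega\times\mathbb R}\Phi(z,b(z))\,d\mu=\Lambda(u).$$

Equality holds throughout. In view of (4.2), $\mu$ is carried by $\Omega\times\mathbb R$, and for $\mu$-almost every $z$,

$$\int\Phi(z,N)\,dV_z=\Phi(z,b(z)),\qquad b(z)\ne0.\tag{5.5}$$

Hence $\mu$ is absolutely continuous with respect to $|D1_A|$. Since $u\in W^{1,1}$, the vector $b(z)$ is a positive multiple of $(p,-1)$ for some $p$.

Take $\sigma\in\partial_pL(z,p)$. By (2.1) and (5.5),

$$\Phi(z,N)=\sigma\cdot q-H(z,\sigma)\eta\qquad\text{for }V_z\text{-almost every }N .$$

This equality fails when $\eta=0$, because $\sigma$ is interior to $\operatorname{dom}H(z,\cdot)$. Thus $V(\{\eta=0\})=0$, and

$$\limsup_jV_j(\{\eta\le\delta\})\le V(\{\eta\le\delta\})\to0\qquad(\delta\downarrow0).$$

This is the required equi-integrability. ∎

## 6. - Existence in the small and in the large

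The next result is the counterpart for multiple integrals of the Hamiltonian bound in [10, Thm. 3.1]. Let $\rho$ be the radius of a ball with the same volume as $\Omega$, and let $m=\max_{Q\setminus\Omega}|\varphi|$.

THEOREM 6.1. *Under the hypotheses of Theorem* 3.1, *suppose that $\alpha>0$, $H_0$ and $L_0$ satisfy*

$$H(z,\sigma)\le H_0\ \text{ for }|\sigma|\le\alpha,\qquad L(z,0)\le L_0,\tag{6.1}$$

*for all $z\in Z$. Then every solution of $(P_R)$ obeys*

$$\|u\|_\infty\le m+\frac{(H_0+L_0)\rho}{\alpha}.\tag{6.2}$$

*In particular, if $H_0<\alpha(R-m)/\rho-L_0$, then the problem with the strict constraint $\|u\|_\infty<R$ has a solution.*

PROOF. Suppose that $M:=\operatorname{ess\,sup}u>m$, and put $v(t)=|\{u>t\}|$ for $m\le t<M$. The first bound in (6.1) says that $L\ge\alpha|p|-H_0$. Comparing $u$ with $u\wedge t$ therefore gives

$$\alpha\int_{\{u>t\}}|Du|\,dx\le(H_0+L_0)\,v(t).$$

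Let $\omega_n$ be the volume of the unit ball. The coarea formula and the isoperimetric inequality yield

$$G(t):=\int_t^Mv(s)^{1-1/n}\,ds\le c\,v(t),\qquad c=\frac{H_0+L_0}{\alpha\,n\,\omega_n^{1/n}}.$$

It follows that $c>0$ and $-(G^{1/n})'\ge c^{1/n-1}/n$ a.e. on $(m,M)$. Hence

$$M-m\le n\,c^{1-1/n}G(m)^{1/n}\le n\,c\,|\Omega|^{1/n}=\frac{(H_0+L_0)\rho}{\alpha}.$$

The lower bound on $u$ is proved in the same way. ∎

By (4.1), constants satisfying (6.1) always exist. This gives existence in the small.

COROLLARY 6.2. *Assume* (H1)-(H3), *and let $0\le m_0<R$. There is $\delta>0$ such that, whenever $|\Omega|<\delta$ and $\varphi$ is Lipschitz with $|\varphi|\le m_0$, problem $(P_R)$ has solutions, and all of them satisfy $\|u\|_\infty<R$.*

When the constants in (6.1) do not depend on $R$, the constraint can be removed.

COROLLARY 6.3. *Let $L$ be defined on $Q\times\mathbb R\times\mathbb R^n$ and satisfy* (H1)-(H3) *for every $R$. Suppose that* (6.1) *holds for all $z\in Q\times\mathbb R$. Let $\varphi\in W^{1,1}(Q)\cap C(Q)$. Then the infimum of $\Lambda$ over $\{u\in W^{1,1}(Q):u=\varphi\text{ a.e. on }Q\setminus\Omega\}$, if finite, is attained at a bounded function.*

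PROOF. Let $w$ be a competitor, let $R>\max|\varphi|$, and let $w_R$ be the truncation of $w$ at $\pm R$. Then

$$\Lambda(w_R)\le\Lambda(w)+(H_0+L_0)\,|\{|w|>R\}| .$$

So $\min(P_R)$ tends to the unconstrained infimum as $R\to\infty$. By (6.2), $\min(P_R)$ is independent of $R$ for large $R$. ∎

Suppose in addition that $L$ is of class $C^1$ and has at most linear growth in $p$. Then $L_p$ is bounded by convexity, and $|L_t|\le C(1+|p|)$ by (H2). The solutions with $\|u\|_\infty<R$ obtained above therefore satisfy the Euler equation $\operatorname{div}L_p(x,u,Du)=L_t(x,u,Du)$ in the sense of distributions in $\Omega$.

## 7. - Necessity of the energy growth condition

We complete the proof of Theorem 3.2 by showing that (iii) fails when (i) does. Replacing $u$ by $-u$ and $F(p)$ by $F(-p)$ if necessary, we may assume $\lambda>0$.

Step 1. *A one-dimensional extremal*

By Proposition 2.1 there is a unit vector $e$ such that $\ell(k):=F(ke)$ has an asymptote at $+\infty$. Its slope $m$ is positive, since $F\to+\infty$. By convexity,

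$$F(p+ke)\le F(p)+mk\qquad(p\in\mathbb R^n,\ k\ge0).\tag{7.1}$$

The conjugate $h$ of $\ell$ is finite at $m$ and in a neighbourhood of $0$. It is therefore continuous, and indeed absolutely continuous, on $[0,m]$. Put $s_1=m/\lambda$ and

$$U(s)=\frac{h(m)-h(m-\lambda s)}{\lambda},\qquad0\le s\le s_1 .$$

Then $U(0)=0$, and $U'(s)=h'(m-\lambda s)$ is nonincreasing, integrable and bounded below. For almost every $s$, the function $h$ is differentiable at $m-\lambda s$, so that

$$\ell(k)\ge\ell(U'(s))+(m-\lambda s)(k-U'(s)),$$

with equality only for $k=U'(s)$. If $v$ is absolutely continuous, $v(s_1)=U(s_1)$ and $v(0)\ne0$, an integration by parts now gives

$$\int_0^{s_1}\big(\ell(v')-\lambda v\big)\,ds>\int_0^{s_1}\big(\ell(U')-\lambda U\big)\,ds-m\,v(0).\tag{7.2}$$

Step 2. *The domain and the datum*

Write $x=y+se$ with $y\perp e$, and regard $U$ as a function of $x$. The function $\omega(s)=s+\int_0^s(U')^+$ is increasing and concave, so

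$$\Omega=\{0<s<s_1,\ |y|<1+\omega(s)\}$$

is bounded and convex. Let $a(y)=(1-|y|)^+$. Define $\varphi=-a$ on the face $\{s=0\}$, and $\varphi=U$ on the rest of $\partial\Omega$. (For $n=1$ the variable $y$ is absent and $a=1$.)

Away from $s=0$, the function $U$ is locally Lipschitz. On the part of $\partial\Omega$ where $s<s_1$,

$$\varphi=(U\circ\omega^{-1})\big((|y|-1)^+\big)-a(y),$$

and $U\circ\omega^{-1}$ is Lipschitz. Thus $\varphi$ is Lipschitz on $\partial\Omega$. Extend it to a Lipschitz function with the same supremum norm, and take any $R\ge1+\max|U|$.

Step 3. *The infimum is not attained*

Let $u$ be admissible. Extend $u|_\Omega$ by $U$ to the cylinder $\{0<s<s_1,\ |y|<2+\omega(s_1)\}$. The extension is in $W^{1,1}$. If $v(s)$ denotes its mean over the cross-section at height $s$, then the mean of its gradient over that cross-section is $v'(s)e$. Jensen's inequality and (7.2) give

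$$\Lambda(u)>\Lambda(U)+m\int a\,dy.\tag{7.3}$$

On the other hand, for small $\varepsilon>0$ the functions $u_\varepsilon=U-a(y)(1-s/\varepsilon)^+$, extended by $\varphi$ outside $\Omega$, are admissible. They coincide with $U$ in $\Omega\cap\{s>\varepsilon\}$. Where $s<\varepsilon$, (7.1) gives

$$F(Du_\varepsilon)\le C+m\,(U')^++m\,a/\varepsilon,$$

with $C$ independent of $\varepsilon$. Hence

$$\limsup_{\varepsilon\to0}\Lambda(u_\varepsilon)\le\Lambda(U)+m\int a\,dy .$$

The right side of (7.3) is therefore the infimum in $(P_R)$, and it is not attained. This proves Theorem 3.2. ∎
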